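# A short proof of finite termination for the orthogonal projection algorithm of Li and Zhang

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a short proof is given of the theorem of Li and Zhang that their recursive algorithm finds, in finitely many steps of exact arithmetic, the projection of a vector onto a cone with linearly independent generators. The proof is self-contained and rests on two elementary consequences of convexity. An example at the end shows that the algorithm can return to a face it has already left, so that no decreasing function of the current face alone can prove the theorem.

**Mathematics Subject Classifications:** 65K05, 90C20

**Key words.** finitely generated cone, nonnegative least squares, finite termination

## 1. Introduction

Let $A=(a_1,\dots,a_n)\in\mathcal R^{m\times n}$ have full column rank and let $b\in\mathcal R^m$. The point of the cone $\{Ax\mid x\in\mathcal R^n_+\}$ nearest to $b$ is $Ax^*$, where $x^*$ is the solution of

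$$\min_{x\in\mathcal R^n_+}\quad f(x):=\|Ax-b\|_2^2. \tag{1.1}$$

Finite methods for Problem (1.1) and its analogue for polytopes include those of Lawson and Hanson [3], Wilhelmsen [8] and Wolfe [9], and the recursive methods of Sekitani and Yamamoto [6] and Oh [5]. The usual argument for finiteness is that the objective decreases strictly and can take only finitely many values.

Li and Zhang [4] pointed out a defect in the preprint [5] and designed a corrected algorithm. Their main result [4, Theorem 2.12] is that it always stops at the solution. The usual argument is not enough here, because the algorithm has a Restart phase which may increase the objective. Each restart uses up one index from a list, and it must be shown that the solution is reached before a restart finds this list empty.

The proof in [4] is the only earlier one known to us. It imports a formula for the Moore–Penrose inverse of a partitioned matrix [1], together with three facts about projections and an optimality criterion from [5]. The Restart phase is then controlled by a computation with the inverse Gram matrix of projected columns. Further lemmas identify the faces of the cone and show that various index sets are nonempty.

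In this paper, the same theorem is proved without these tools. One optimality test handles both the stopping rules and the descent steps, and one line segment handles the Restart phase. The empty index set is treated like any other, so no nonemptiness lemma is needed.

The outline of the argument is retained from [4]: induction on $n$, descent between restarts, and an index whose deletion gives the solution. The two ingredients are classical. The test is the Karush–Kuhn–Tucker condition, and its use for descent is credited in [4] to [5]. The principle that some constraint violated by the unconstrained minimizer is binding at the solution goes back to Theil and van de Panne [7] (see also [2, 10]), and the segment argument for it is standard in convex optimization. Our contribution is to show that these few lines suffice for the whole theorem.

Section 2 contains the algorithm and the proof. A run with two restarts is computed in Section 3, and Section 4 concludes.

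## 2. Finite termination of the orthogonal projection algorithm

Let $\theta=\{1,\dots,n\}$, and write $x\succeq0$ for $x\in\mathcal R^n_+$. For $\vartheta\subseteq\theta$, put $L_\vartheta=\{x\in\mathcal R^n\mid x_i=0\text{ for } i\notin\vartheta\}$ and

$$z^\vartheta=\arg\min\{f(x)\mid x\in L_\vartheta\},\qquad x^\vartheta=\arg\min\{f(x)\mid x\in L_\vartheta,\ x\succeq0\}.$$

Both minimizers exist and are unique, since $f$ is coercive and strictly convex. Thus $Az^\vartheta$ is the orthogonal projection of $b$ onto the span of $\{a_i\mid i\in\vartheta\}$, denoted by $\Pi_\vartheta(b)$ in [4]. Also $x^\theta=x^*$ and $z^\emptyset=x^\emptyset=0$. We have

$$z^\eta=x^\vartheta\quad\text{for}\quad \eta=\{i\mid x^\vartheta_i>0\}, \tag{2.1}$$

because $x^\vartheta$ is a local, hence the global, minimizer of $f$ on $L_\eta$. For $\xi\subseteq\theta$, define

$$w^\xi=A^\top(b-Az^\xi)=-\tfrac12\nabla f(z^\xi),\qquad \rho(\xi)=\{i\in\theta\mid w^\xi_i>0\}.$$

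The minimality of $z^\xi$ gives $w_i^\xi=0$ for $i\in\xi$. Hence $\rho(\xi)\subseteq\theta\setminus\xi$ and $(w^\xi)^\top z^\xi=0$.

**Lemma 2.1** *Let $\xi\subseteq\vartheta\subseteq\theta$ and $z^\xi\succeq0$. If $\vartheta\cap\rho(\xi)=\emptyset$, then $x^\vartheta=z^\xi$. Otherwise $f(x^\vartheta)<f(z^\xi)$.*

**Proof.** The point $z^\xi$ is feasible for the problem defining $x^\vartheta$. In the first case $(w^\xi)^\top x^\vartheta\le0$, so convexity gives

$$f(x^\vartheta)\ge f(z^\xi)-2(w^\xi)^\top(x^\vartheta-z^\xi)\ge f(z^\xi),$$

and $x^\vartheta=z^\xi$ by uniqueness. In the second case, a small increase of a coordinate $i\in\vartheta\cap\rho(\xi)$ of $z^\xi$ preserves feasibility and lowers $f$. □

The Restart phase is governed by the index sets

$$\varrho=\rho(\emptyset)=\{i\mid a_i^\top b>0\},\qquad \theta_-=\{i\mid z_i^\theta\le0\},\qquad \bar\theta_0=\{j\in\theta_-\mid \varrho\ne\{j\}\}.$$

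The last of these is the set defined by cases in [4, (2.14)].

**Proposition 2.2** *If $z^\theta\not\succeq0$, then $x^{\theta\setminus\{j^*\}}=x^*$ for some $j^*\in\bar\theta_0$.*

**Proof.** Since $f(z^\theta)<f(x^*)$, every point $x^*+t(z^\theta-x^*)$ with $0<t\le1$ has a smaller value of $f$ than $x^*$, and so has a negative coordinate. Taking $t$ small, we find $j^*$ with $x^*_{j^*}=0$ and $z^\theta_{j^*}<0$. Thus $j^*\in\theta_-$ and $x^{\theta\setminus\{j^*\}}=x^*$. If $\varrho=\{j^*\}$, then Lemma 2.1 with $\xi=\emptyset$ would give both $x^{\theta\setminus\{j^*\}}=0$ and $f(x^*)<f(0)$, a contradiction. □

We now state Algorithm 2.6 of [4] in this notation, with coefficient vectors as output. Each recursive call has its own index sets.

**Algorithm 2.3** *The algorithm of Li and Zhang for Problem (1.1)*

**(S.0)** If $\varrho=\emptyset$, return $0$.

**(S.1)** If $z^\theta\succeq0$, return $z^\theta$. Otherwise set $\bar\theta=\bar\theta_0$ and $\xi=\varrho$, and replace $\xi$ by $\{i\in\xi\mid z^\xi_i>0\}$ until it no longer changes.

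**(S.2)** If $\rho(\xi)=\emptyset$, return $z^\xi$.

**(S.3)** With $\rho_1=\rho(\xi)$ and $\rho_2=\theta_-\setminus\xi$, choose

$$\vartheta=\begin{cases}
\xi\cup\rho_1, & \text{(a) if } |\rho_1|<|\theta\setminus\xi|,\\
\theta\setminus\{j\},\ j\in\rho_2, & \text{(b) if } |\rho_1|=|\theta\setminus\xi|\ge2,\ \rho_2\ne\emptyset,\\
\theta\setminus\{j\},\ j\in\theta\setminus\xi, & \text{(c) if } |\rho_1|=|\theta\setminus\xi|\ge2,\ \rho_2=\emptyset,\\
\theta\setminus\theta_-, & \text{(d) if } |\rho_1|=|\theta\setminus\xi|=1,\ |\theta_-|=1,\\
\theta\setminus\{j\},\ j\in\bar\theta, & \text{(e) if } |\rho_1|=|\theta\setminus\xi|=1,\ |\theta_-|>1.
\end{cases}$$

In case (e), the Restart phase, remove $j$ from $\bar\theta$. Apply the algorithm to $b$ and the columns $a_i$, $i\in\vartheta$. Replace $\xi$ by the set of those $i\in\vartheta$ that receive a positive coefficient, and go to (S.2).

One execution of (S.3) is called a *pass*.

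**Theorem 2.4** *For every $A$ of full column rank, every $b$, and all permitted choices of $j$, Algorithm 2.3 is well defined and returns $x^*$ after finitely many steps of exact arithmetic.*

**Proof.** We use induction on $n$, starting from $n=0$, where the algorithm stops at (S.0). A stop at (S.0) is correct by Lemma 2.1 with $\xi=\emptyset$ and $\vartheta=\theta$. A stop at (S.1) is correct because $z^\theta$ minimizes $f$ on $\mathcal R^n$. Suppose that neither occurs, and fix $j^*$ as in Proposition 2.2. Since $j^*\in\theta_-$, cases (a)–(e) are exhaustive.

The set $\xi$ only shrinks in (S.1), so that step ends, and it ends with $z^\xi\succeq0$. Every pass has $\vartheta\ne\theta$, so by induction and (2.1) it ends with $z^\xi=x^\vartheta\succeq0$. Lemma 2.1, applied to $\xi\subseteq\theta$, now shows that the algorithm stops at (S.2) exactly when $z^\xi=x^*$.

In particular, a pass with $\vartheta=\theta\setminus\{j^*\}$ is the last one. Only such a pass can remove $j^*$ from $\bar\theta$, so an index is always available in case (e). Case (e) occurs at most $|\bar\theta_0|$ times. Case (d) can occur only in the last pass, since there $\theta_-=\{j^*\}$.

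An infinite run would therefore eventually use only cases (a)–(c). In each of them $\vartheta$ contains $\xi$ and meets $\rho(\xi)$, so the pass strictly lowers $f(z^\xi)$ by Lemma 2.1. This cannot continue forever, because $\theta$ has finitely many subsets. □

The following two remarks are not needed for the theorem.

**Remark 2.5** It is also shown in [4] that $\xi$ is never empty, and this is easily recovered. If $\emptyset\ne\xi\subseteq\varrho$, then $z^\xi\neq0$, since otherwise $w^\xi_i=a_i^\top b>0$ for $i\in\xi$. Hence $\sum_{i\in\xi}z_i^\xi a_i^\top b=\|Az^\xi\|_2^2>0$, and some $z^\xi_i$ is positive. So (S.1) ends with $z^\xi\ne0$, that is, with $f(z^\xi)<f(0)$. Cases (a)–(c) preserve this inequality by descent. In cases (d) and (e) the deleted index lies in $\bar\theta_0$, so $\vartheta$ meets $\varrho$, and Lemma 2.1 gives $f(x^\vartheta)<f(0)$. Thus neither $\xi$ nor $\vartheta$ is ever empty.

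**Remark 2.6** The proof of Theorem 2.4 does not use that $f$ is quadratic. With $w^\xi=-\frac12\nabla f(z^\xi)$ and $\varrho=\rho(\emptyset)$, it applies unchanged to any differentiable, strictly convex and coercive $f:\mathcal R^n\to\mathcal R$, provided that each exact computation of a $z^\xi$ counts as one step.

## 3. Numerical Results

The following example, computed exactly, shows why the restarts have to be counted separately from the descent steps. Let

$$A=\begin{pmatrix}1&0&1&1&0\\0&1&-2&-1&0\\0&0&1&0&6\\0&0&0&1&-7\\0&0&0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}4\\1\\1\\1\\1\end{pmatrix}.$$

Then $A^\top b=(4,1,3,4,0)^\top$ and $z^\theta=(1,-1,-5,8,1)^\top$, so $\varrho=\{1,2,3,4\}$ and $\bar\theta_0=\theta_-=\{2,3\}$. Table 1 lists the visits to (S.2) in the outermost call when each restart takes the smallest available index. By Lemma 2.1, the vectors in each row after the first certify the solution of the subproblem chosen in the row above.

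**Table 1:** A run of Algorithm 2.3 with two restarts

| $\xi$ | $(z^\xi)^\top$ | $(w^\xi)^\top$ | $f(z^\xi)$ | $\bar\theta$ | next case and $\vartheta$ |
|---|---|---|---|---|---|
| $\{1,2,3,4\}$ | $(2,4,1,1,0)$ | $(0,0,0,0,1)$ | $1$ | $\{2,3\}$ | (e), $\{1,3,4,5\}$ |
| $\{1\}$ | $(4,0,0,0,0)$ | $(0,1,-1,0,0)$ | $4$ | $\{3\}$ | (a), $\{1,2\}$ |
| $\{1,2\}$ | $(4,1,0,0,0)$ | $(0,0,1,1,0)$ | $3$ | $\{3\}$ | (a), $\{1,2,3,4\}$ |
| $\{1,2,3,4\}$ | $(2,4,1,1,0)$ | $(0,0,0,0,1)$ | $1$ | $\{3\}$ | (e), $\{1,2,4,5\}$ |
| $\{1,2,4,5\}$ | $\frac1{37}(62,123,0,86,7)$ | $(0,0,-\frac5{37},0,0)$ | $\frac{25}{37}$ | $\emptyset$ | stop |

The first restart raises the objective from $1$ to $4$, and the initial set $\xi$ returns in the fourth row. Hence no function of $\xi$ alone decreases strictly at every pass. The run ends only when $j^*=3$, the last index in the list, is deleted.

## 4. Conclusion

The finite termination theorem of Li and Zhang has been proved under its original hypotheses and for all choices that their algorithm permits. The optimality test gives descent between restarts, and the segment from the constrained to the unconstrained minimizer gives an index that keeps the restart list nonempty until the last pass. No matrix identities or facial structure are required.

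## References

[1] Baksalary J. K. and Baksalary O. M., Particular formulae for the Moore–Penrose inverse of a columnwise partitioned matrix, Linear Algebra and its Applications, 421(2007), 16-23.

[2] Boot J. C. G., Notes on quadratic programming: the Kuhn–Tucker and Theil–van de Panne conditions, degeneracy, and equality constraints, Management Science, 8(1961), 85-98.

[3] Lawson C. L. and Hanson R. J., Solving Least Squares Problems, Prentice-Hall, 1974.

[4] Li C. and Zhang S., Orthogonal projection algorithm for projecting onto a finitely generated cone, preprint, Optimization Online, February 2020.

[5] Oh K. K., Algorithm for projecting onto simplicial cones and application to portfolio optimization, preprint, 2017 (as cited in [4]).

[6] Sekitani K. and Yamamoto Y., A recursive algorithm for finding the minimum norm point in a polytope and a pair of closest points in two polytopes, Mathematical Programming, 61(1993), 233-249.

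[7] Theil H. and van de Panne C., Quadratic programming as an extension of classical quadratic maximization, Management Science, 7(1960), 1-20.

[8] Wilhelmsen D. R., A nearest point algorithm for convex polyhedral cones and applications to positive linear approximation, Mathematics of Computation, 30(1976), 48-57.

[9] Wolfe P., Finding the nearest point in a polytope, Mathematical Programming, 11(1976), 128-149.

[10] Zheng Y. and Chew C. M., Distance between a point and a convex cone in n-dimensional space: computation and applications, IEEE Transactions on Robotics, 25(2009), 1397-1412.
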